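\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,650pt},centering]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Flocks below the Rayleigh threshold]{Steering active harmonic lattices to flocks below the Rayleigh threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strikwerda, Tran and Tran showed that a fully actuated periodic harmonic lattice with Rayleigh--Helmholtz forcing can be steered from any state to any strictly admissible flock if the control bound $M$ exceeds the peak $F_*$ of the propulsion force. We prove that, on every such lattice with more than one site, $M\ge\theta_nF_*$ is enough, where $\theta_n<1$ is a non-explicit constant depending only on the dimension $n$. For sufficiently weak coupling, any fraction of $F_*$ above $1/2$ works when $n=1$, and any fraction above $(2n+1)/(2n+2)$ works when $n\ge2$. The two-site ring shows that $1/2$ cannot be lowered. For $n\le4$ and fine meshes, a moving flock is reached in a time that grows at most logarithmically with the number of sites. We also show that, with more than one site, the minimum time to reach a moving flock is a discontinuous function of the state.
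\end{abstract}

\maketitle

\section{Introduction}

\subsection{Brief overview}
A particle moving on a line under the Rayleigh--Helmholtz force $(\alpha-\beta v^2)v$, with $\alpha,\beta>0$, has the stable velocities $\pm\sqrt{\alpha/\beta}$. To stop it or turn it around, an external force must exceed
\[
F_*=\max_{v\ge0}\,(\alpha v-\beta v^3)=\frac{2}{3\sqrt3}\sqrt{\frac{\alpha^3}{\beta}}.
\]
The same number appears in controllability theorems for many interacting particles. Carrillo, Kalise, Rossi and Tr\'elat \cite{CKRT} steer planar swarms to flocks with controls bounded by $M>F_*$, combining Jurdjevic--Quinn feedback, local controllability and quasi-static deformation. They suggest in \cite[Remark 5]{CKRT} that their assumption on $M$ might be weakened for particular potentials. The work closest to ours is that of Strikwerda, Tran and Tran \cite{STT}, who prove exact steering of a periodic harmonic lattice to prescribed moving and stationary flocks, again for $M>F_*$. They show that this condition is necessary for one site, and for homogeneous data under a common control. They obtain no bound on the total steering time, and they leave open the continuity of the minimum-time function.

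In both papers, $M>F_*$ lets the control remove energy from each particle separately. We know of no earlier global result for the lattice with $M\le F_*$, where this is no longer possible. The purpose of this paper is to show that the springs can supply the missing force, from every initial state and by a margin independent of the number of sites and of the coupling strength.

Several classical ideas enter the proofs. Modifying a nonlinearity by an oscillation is the principle of dither and vibrational control \cite{ZS,BBM}. Working around a closed trajectory instead of an equilibrium is in the spirit of Coron's return method \cite{Coron}. For weak coupling we use invariant rectangles, as in \cite{CCS}, and stress transfer between neighbors, as in the stick-slip chains of \cite{BK}. The slow interpolation between profiles is taken from \cite{STT}.

\subsection{Settings and main goals}
Let $n,D\ge1$ be integers and $h=1/D$. The discrete torus $\overline\Lambda=(h\Z/\Z)^n$ has $N=D^n$ sites. We write $l'\sim l$ for the $2n$ neighbors $l\pm he_k$ of $l$, counted with multiplicity, and $\Delta w(l)=h^{-2}\sum_{l'\sim l}(w(l')-w(l))$. The system of \cite{STT} is
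\begin{equation}\label{eq:wave}
\begin{cases}
w_{tt}-\Delta w=(\alpha-\beta w_t^2)w_t+u&\text{in }\overline\Lambda\times(0,\infty),\\
w(\cdot,0)=w_0,\quad w_t(\cdot,0)=w_1&\text{on }\overline\Lambda.
\end{cases}
\end{equation}
A control $u$ is admissible if it is measurable and $|u(l,t)|\le M$.

\begin{defn}
A flock is a function $\varphi(l,t)=\bar\varphi(l)+\bar vt$ with $\bar v\in\{0,\pm\sqrt{\alpha/\beta}\}$. It is moving if $\bar v\ne0$, and strictly admissible if $\|\Delta\bar\varphi\|_\infty<M$. The bound $M$ is sufficient if, for all $w_0,w_1$ and every strictly admissible flock $\varphi$, some admissible control gives $w=\varphi$ for all large $t$.
\end{defn}

In this language, Theorems 1.1--1.3 of \cite{STT} say that every $M>F_*$ is sufficient. We address three questions.
\begin{itemize}
\item[(1)] If $D\ge2$, is a fixed fraction of $F_*$ sufficient?
\item[(2)] How small can this fraction be?
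\item[(3)] How does the steering time depend on the data and on the mesh?
\end{itemize}

\subsection{Main results}

\begin{thm}\label{thm:main}
For each $n\ge1$ there is $\theta_n\in(0,1)$ such that, for all $D\ge2$ and all $\alpha,\beta>0$, every $M\ge\theta_nF_*$ is sufficient.
\end{thm}

Thus the single site is the only lattice for which $F_*$ is the true threshold. We do not compute $\theta_n$, and the value given by the proof is very close to $1$. The gain becomes large and explicit when the coupling is weak, that is, when $\alpha h$ is large.

\begin{thm}\label{thm:weak}
\textup{(i)} Let $\theta>\frac12$ if $n=1$, and $\theta>\frac{2n+1}{2n+2}$ if $n\ge2$. There is $A_0=A_0(n,\theta)$ such that every $M\ge\theta F_*$ is sufficient whenever $D\ge2$ and $\alpha h\ge A_0$.

\textup{(ii)} Let $n=1$, $D=2$ and $0<\theta<\frac12$. If $\alpha$ is large enough, then $M=\theta F_*$ is not sufficient.
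\end{thm}

The next result bounds the total time. It applies in particular when $M>F_*$.

\begin{thm}\label{thm:time}
Let $n\le4$, $D\ge\max\{2,\alpha\}$ and $M\ge\theta_nF_*$. Put $\mathcal E_0=N^{-1}\sum_l(w_1^2-w_0\Delta w_0)(l)$. There are an admissible control and $w_*\in\R$ such that $w(l,t)=w_*+t\sqrt{\alpha/\beta}$ for all $l$ and all
\[
t\ge C\big(\mathcal E_0^{1/3}+\log D\big),
\]
where $C$ depends only on $\alpha$ and $\beta$.
\end{thm}

Finally, let $\Gamma$ be the set of states with $\|\Delta w\|_\infty\le M$ and with $w_t\equiv\sqrt{\alpha/\beta}$ or $w_t\equiv-\sqrt{\alpha/\beta}$. Let $U\in[0,\infty]$ be the minimum time needed to reach $\Gamma$. The continuity question of \cite[Section 4]{STT} has a negative answer.

\begin{thm}\label{thm:U}
For all $n\ge1$, $D\ge2$ and $\alpha,\beta,M>0$, the function $U$ is discontinuous at some point of $\Gamma$.
\end{thm}

\subsection*{Organization of the paper}
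Section \ref{sec:prelim} reduces sufficiency to two steering properties. Section \ref{sec:weak} treats weak coupling and proves Theorem \ref{thm:weak}. Section \ref{sec:strong} treats all remaining couplings and proves Theorems \ref{thm:main} and \ref{thm:time}. Theorem \ref{thm:U} is proved in Section \ref{sec:U}.

\section{Normalization and reduction}\label{sec:prelim}

Put $r_*=\sqrt{\alpha/(3\beta)}$, write $w(l,t)=\alpha^{-1}r_*x_l(\alpha t)$, and measure $u$ and $M$ in units of $\alpha r_*=\frac32F_*$. Then \eqref{eq:wave} becomes
\begin{equation}\label{eq:sys}
\Box x:=\ddot x+Lx=f(\dot x)+u,
\end{equation}
where
\[
f(v)=v-\frac{v^3}3,\qquad (Lx)_l=\kappa\sum_{l'\sim l}(x_l-x_{l'}),\qquad\kappa=(\alpha h)^{-2}.
\]
Scalar functions act componentwise, and scalars are identified with constant vectors. Now $F_*=2/3$ and the flock velocities are $0,\pm\sqrt3$. We set $\delta=\frac23-M$ and record that
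\begin{equation}\label{eq:f}
f(v)+\tfrac23=\tfrac13(v+1)^2(2-v),\qquad f(v)-\tfrac23=-\tfrac13(v-1)^2(v+2).
\end{equation}
The inner product and the norms $\|\cdot\|_p$ refer to the uniform probability measure on $\overline\Lambda$, and $\sat$ is the projection of $\R$ onto $[-M,M]$. The derivative of $\|\dot x\|_2^2+\ip{Lx}{x}$ is bounded above in terms of $M$, so solutions are global.

We call $g=-Lx$ the \emph{stress}. The possible stresses are exactly the vectors with zero sum. With $v=\dot x$,
\begin{equation}\label{eq:vg}
\dot v_l=g_l+f(v_l)+u_l,\qquad \dot g_l=\kappa\sum_{l'\sim l}(v_{l'}-v_l).
\end{equation}
A state $(x,v)$ is \emph{flat} if $x$ and $v$ are constant vectors.

\begin{lem}\label{lem:reduce}
\textup{(a)} Let $s\in\R$, and suppose $\|Ly-f(s)\|_\infty<M$ and $\|Ly'-f(s)\|_\infty<M$. A solution with state $(y+st_0,s)$ at time $t_0$ can be steered so that $x=y'+st$ for all large $t$.

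\textup{(b)} If $s<s'$ and $f>-M$ on $[s,s']$, a flat state of velocity $s$ can be steered to a flat state of velocity $s'$.

\textup{(c)} Every $M'\ge M$ is sufficient if the following hold for the bound $M$.
\begin{itemize}
\item[(P1)] Every state can be steered to a flat state of velocity $\sqrt3$ or $-\sqrt3$.
\item[(P2)] A flat state of velocity $-\sqrt3$ can be steered to a flat state of velocity $0$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), take a smooth $\zeta:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The path $x=y+st+\zeta((t-t_0)/\tau)(y'-y)$ requires the control $(1-\zeta)Ly+\zeta Ly'-f(s)+O(1/\tau)$, which is admissible for large $\tau$. For (b), take $u\equiv M$.

Properties (P1) and (P2) persist when $M$ increases. Together with the symmetry $(x,u)\mapsto(-x,-u)$, they lead from any state to a flat state at rest. Part (b) and symmetry then give any flock velocity, and (a) gives the prescribed flock.
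\end{proof}

\section{Proof of Theorem \ref{thm:weak}}\label{sec:weak}

When $\kappa$ is small, the velocities change much faster than the stress. A site can cross the barrier at $v=-1$ once its stress exceeds $\delta$, and the barrier at $v=1$ once its stress is below $-\delta$. We first bring $\|g\|_\infty$ down to about $\delta$. We then show that motions with instantaneous velocity jumps can be realized, and use such motions to prove (P1) and (P2).

In the proof of (i) we may assume $\theta<1$, and we take $M=\frac23\theta$. The hypothesis on $\theta$ says that $M>\delta$ if $n=1$, and that $M>(2n+1)\delta$ if $n\ge2$. No smallness condition on $\kappa$ below involves $D$.

\subsection{Reducing the stress}

\begin{lem}\label{lem:stress}
Let $\gamma>\delta$ and $s\in[1,\sqrt3]$ satisfy $\gamma+f(s)<M$. If $\kappa$ is small in terms of $n,M,\gamma,s$, then every state can be steered to a state with
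\[
v_l\in\{-\sqrt3,s\}\ \text{ for all }l,\qquad\|g\|_\infty\le\tfrac12(\delta+\gamma).
\]
\end{lem}

\begin{proof}
Assume $k:=\sqrt{2n\kappa}\le1/3$. Put $r=g-kv$ and use the feedback $u_l=\sat(Mr_l/\delta)$. For $V\ge V_0:=2+2k$, define
\[
P(V)=-f(V)-M-kV,\qquad B_V=\{(v,r):\|v\|_\infty\le V,\ \|r\|_\infty\le P(V)\}.
\]
Since $P(2)=\delta-2k$ and $P'\ge2$ on $[2,\infty)$, we have $P(V)\ge\delta$, and the boxes $B_V$ increase to $\R^{2N}$.

On the face $v_l=V$ of $B_V$,
\begin{equation}\label{eq:face1}
\dot v_l\le r_l-P(V)\le0.
\end{equation}
On the face $r_l=P(V)$ we have $u_l=M$. Using $V^2+Vv_l+v_l^2\ge\frac34V^2$, we get
\[
\dot v_l=f(v_l)-f(V)-k(V-v_l)\ge\big(\tfrac14V^2-1-k\big)(V-v_l)\ge(k+k^2)(V-v_l),
\]
and therefore
\begin{equation}\label{eq:face2}
\dot r_l\le-\kappa\sum_{l'\sim l}(V-v_{l'})-k^3(V-v_l)\le0.
\end{equation}
The opposite faces are symmetric. The closed-loop vector field is locally Lipschitz and points outward on no face, so each $B_V$ is forward invariant by Nagumo's theorem.

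Let $V$ be the infimum of the indices of the boxes entered by a given solution, and suppose $V>V_0$. The $\omega$-limit set then lies in $\partial B_V$, so some solution with $\sum_lg_l=0$ stays in $\partial B_V$. There are finitely many closed faces, so this solution stays in one of them during an open time interval. By symmetry and \eqref{eq:face1}, we may assume that $r_l=P(V)$ on this interval. Then \eqref{eq:face2} gives $v_l=v_{l'}=V$ for all $l'\sim l$, and \eqref{eq:face1} gives $r_{l'}=P(V)$. By connectedness, $g_l=P(V)+kV>0$ at every site, a contradiction.

Hence every solution enters $B_{2+3k}$, where $\|v\|_\infty\le3$ and $\|g\|_\infty\le\delta+24k$. Now push each site with $v_l\ge0$ toward $s$, and each other site toward $-\sqrt3$, with $u_l=\pm M$. Once a site arrives, hold it there with $u_l=-g_l-f(v_l)$. While $\|g\|_\infty\le\gamma$, these controls are admissible, and each velocity approaches its target at a rate of at least $M-\gamma-f(s)$. Since $|\dot g_l|\le12n\kappa$, the lemma follows for small $\kappa$.
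\end{proof}

\subsection{Motions with velocity jumps}
A \emph{schedule} is a continuous piecewise linear path $\xi:[0,\infty)\to\R^N$ with finitely many corners and $|\dot\xi_l|\le2$. Its stress $g=-L\xi$ obeys the second equation of \eqref{eq:vg} with $v=\dot\xi$, so $|\dot g_l|\le8n\kappa$. The schedule has \emph{margin} $\ep>0$ if, for each $l$:
\begin{itemize}
\item $|g_l+f(\dot\xi_l)|\le M-\ep$ between corners;
\item $g_l\ge\delta+\ep$ at each upward jump of $\dot\xi_l$, and $g_l\le-\delta-\ep$ at each downward jump;
\item the jump times of $\dot\xi_l$ are at least $\ep/\kappa$ away from each other and from $0$.
\end{itemize}

\begin{lem}\label{lem:schedule}
If $\xi$ has margin $\ep$ and $\kappa\le\ep^2/(400n)$, then the initial state of $\xi$ can be steered so that $x=\xi$ for all large $t$.
\end{lem}

\begin{proof}
Suppose $\dot\xi_l$ jumps from $s$ up to $s'$ at time $t_0$. Since $f\ge-2/3$ on $[-2,2]$, the solution of
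\[
\dot\nu=g_l(t_0)+f(\nu)+M-\ep/2
\]
has $\dot\nu\ge\ep/2$ there, and it passes from $s$ to $s'$ in a time $\ell\le8/\ep$. Replace $\dot\xi_l$ by this profile on a window $[t_1,t_1+\ell]$. The integral of $\nu-\dot\xi_l$ over the window is positive for $t_1=t_0-\ell$ and negative for $t_1=t_0$. Choose $t_1$ in between so that it vanishes. Treat downward jumps symmetrically.

The windows of any one site are disjoint and lie in $(0,\infty)$. The resulting path has $x_l=\xi_l$ outside the windows of $l$, and $\|x-\xi\|_\infty\le32/\ep$. Thus $\|Lx+g\|_\infty\le128n\kappa/\ep<\ep$, and the control $u_l=(Lx)_l-f(\dot\xi_l)$ required outside these windows is admissible. In the window of an upward jump,
\[
u_l=M-\ep/2+g_l(t_0)+(Lx)_l,\qquad|g_l(t_0)+(Lx)_l|\le192n\kappa/\ep\le\ep/2.
\]
So $0\le M-\ep\le u_l\le M$. Downward jumps are symmetric.
\end{proof}

In the schedules below, jumps occur at fixed stress levels. Before each jump of a site, its stress has changed by a fixed positive amount since its previous jump, or since time $0$. The only exceptions are the seed sites in the proofs of (P2), and there we begin with a rigid translation lasting $1/\kappa$. Since $|\dot g_l|\le8n\kappa$, the third condition therefore holds with $\ep$ independent of $\kappa$ and $D$, and only the first two need checking.

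\subsection{Dimensions $n\ge2$}
Fix $\gamma>\delta$ with $(2n+1)\gamma<M$. For $s\in[0,\sqrt3]$, consider the following \emph{invasion rule}. Each site is either lower, with velocity $-\sqrt3$, or upper, with velocity $s$. A lower site becomes upper, permanently, when its stress reaches $\gamma$.

By \eqref{eq:vg}, stress flows at a constant rate along each edge from an upper to a lower site, and along no other edge. If initially $-\gamma_1\le g\le\gamma$, then $g\le\gamma$ forever, and a site gains at most $\gamma+\gamma_1$ while it is lower. Consequently,
\begin{equation}\label{eq:loss}
\text{an upper site loses at most $\gamma+\gamma_1$ through each edge.}
\end{equation}
If some site is upper, then by connectedness all sites are upper after a finite time.

To prove (P1), choose $s\in(1,\sqrt3)$ with $f(s)=2n\gamma$. Apply Lemma \ref{lem:stress}, and then the invasion rule with $\gamma_1=\gamma$. Lower sites have $|g_l|\le\gamma$. Upper sites have $-(4n+1)\gamma\le g_l\le\gamma$ by \eqref{eq:loss}, so that
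\[
|g_l+f(s)|\le(2n+1)\gamma<M.
\]
By Lemma \ref{lem:schedule} we reach a common velocity $s$ or $-\sqrt3$. Parts (a) and (b) of Lemma \ref{lem:reduce} give (P1).

To prove (P2), use Lemma \ref{lem:reduce}(a) at velocity $-\sqrt3$ to produce the stress $\gamma$ at one seed site and $-\gamma_1$ elsewhere, where $\gamma_1=\gamma/(N-1)\le\gamma/n$. Apply the invasion rule with $s=0$. Every site becomes upper with stress $\gamma$, so \eqref{eq:loss} gives
\[
\gamma\ge g_l\ge\gamma-2n(\gamma+\gamma/n)=-(2n+1)\gamma>-M.
\]
Lemmas \ref{lem:schedule} and \ref{lem:reduce}(a) give (P2).

\subsection{Rings}
Let $n=1$ and label the sites by $\Z/D\Z$. Fix $\delta<\gamma<\gamma'<M$, and apply Lemma \ref{lem:stress} with $s=\sqrt3$. All velocities are now $\pm\sqrt3$. An edge is a \emph{wall} if its endpoints have opposite velocities, and is \emph{free} otherwise. A site is \emph{ready} if it touches a wall and either $v_l<0$, $g_l=\gamma$, or $v_l>0$, $g_l=-\gamma'$.

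We use the following rule. While there are ready sites, reverse their velocities one at a time, always choosing a ready site whose previous reversal came earliest; sites never reversed have priority. When no site is ready, let time run. Stress flows only along walls, from the positive to the negative endpoint. Hence $-\gamma'\le g\le\gamma$ throughout, and another reversal always occurs as long as a wall remains.

\begin{lem}\label{lem:ring}
All walls disappear after finitely many reversals.
\end{lem}

\begin{proof}
Suppose not. A reversal never increases the number of walls, so after discarding finitely many reversals we may assume this number is constant. Each reversal then occurs at a site touching exactly one wall, and moves that wall to the other edge of the site.

We claim that no wall makes two successive moves across the same site. Otherwise, choose such a pair of moves with the fewest reversals in between. By reflection, suppose the wall crosses $l$, rests on $\{l,l+1\}$, and crosses $l$ again. In between, neither $l$ nor $l+1$ is reversed. The edge $\{l-1,l\}$ stays free, since a wall visiting it would have to enter and leave across $l-1$, contradicting minimality. Between its two reversals the stress of $l$ changes by $\gamma+\gamma'$, and all of this passes through $\{l,l+1\}$. So $g_{l+1}$ moves by at least $\gamma+\gamma'$ toward its threshold. Thus $l+1$ is ready when $l$ is reversed for the second time, and it has priority over $l$. This contradiction proves the claim.

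Each wall therefore moves in one direction only. Some wall moves infinitely often and walls cannot pass each other, so all of them move the same way, say toward increasing $l$. Define
\[
\Sigma=\sum_{\{l,l+1\}\text{ free}}\kappa(\xi_{l+1}-\xi_l).
\]
The $D$ slopes $\kappa(\xi_{l+1}-\xi_l)$ sum to zero and have consecutive differences $g_l$, so $\Sigma$ is bounded. It is constant between reversals. A reversal at $l$ frees $\{l-1,l\}$ and occupies $\{l,l+1\}$, which changes $\Sigma$ by $-g_l$. This equals $-\gamma$ for an upward reversal and $\gamma'$ for a downward one. The two kinds alternate at each site, so their total numbers differ by at most $D$. Since $\gamma'>\gamma$, we get $\Sigma\to\infty$, a contradiction.
\end{proof}

The resulting schedule has $|g_l+f(\dot\xi_l)|\le\gamma'<M$, so Lemmas \ref{lem:schedule} and \ref{lem:reduce}(a) give (P1). By the same lemmas, (P2) follows once we have a schedule from common velocity $-\sqrt3$ to common velocity $0$ with $\|g\|_\infty\le\gamma'$, in which upward jumps occur at stress at least $\gamma$ and downward jumps at stress at most $-\gamma$.

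If $D=2$, start from $g=(\gamma,-\gamma)$ and use the invasion rule with $s=0$. The stress moves linearly to $(-\gamma,\gamma)$.

If $D\ge4$, start from the stress $\gamma$ at two adjacent seeds and $-2\gamma/(D-2)\ge-\gamma$ elsewhere, and use the same rule. Each upper site has at most one lower neighbor, so \eqref{eq:loss} gives $\|g\|_\infty\le\gamma$.

If $D=3$, choose an integer $J\ge1$ such that $e=\gamma/(2J)\le\gamma'-\gamma$. Start from $(g_0,g_1,g_2)=(\gamma,0,-\gamma)$ and stop the seed $0$ permanently. While $v_1,v_2\in\{\pm\sqrt3\}$, equation \eqref{eq:vg} shows that $(g_1,g_2)$ moves in the direction $-(v_1,v_2)$. Reverse site $1$ whenever $|g_1|=\gamma$, and site $2$ whenever $|g_2|=\gamma+e$. By induction, the reversals occur alternately at the points
\[
(-1)^j(\gamma,-2je)\quad(0\le j\le J),\qquad(-1)^j(-(2j+1)e,\gamma+e)\quad(0\le j<J).
\]
After the reversal at $(-1)^J(\gamma,-\gamma)$, the point $(g_1,g_2)$ travels to $(-1)^J(-\gamma,\gamma)$, where we stop both sites. These two jumps have the required signs, and $|g_0|=|g_1+g_2|\le\gamma$ throughout.

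By Lemma \ref{lem:reduce}(c), this completes the proof of Theorem \ref{thm:weak}(i).

\subsection{Optimality of one half}
\begin{proof}[Proof of Theorem \ref{thm:weak}(ii)]
Here $M<1/3$. Choose $s\in(1,\sqrt3)$ with $f(s)>2M$, and assume that $k:=2\sqrt\kappa\le(s^2-1)/2$. Start from a flat state of velocity $-\sqrt3$ with any admissible control. Suppose there is a first time $t_*$ at which a velocity equals $-s$. On $[0,t_*]$, the stress $g_0=-g_1$ satisfies
\[
\ddot g_0+\nu(t)\dot g_0+k^2g_0=\tfrac12k^2(u_1-u_0),\qquad\nu=\tfrac13(v_0^2+v_0v_1+v_1^2)-1\ge2k.
\]
For either sign, $y=\pm g_0-M$ thus satisfies $\ddot y+\nu\dot y+k^2y\le0$. Put $q=\max\{\dot y,0\}+ky$. Almost everywhere, $\dot q\le-kq$ where $\dot y>0$, and $\dot q\le0$ where $\dot y\le0$. As $q(0)<0$, it follows that $q\le0$, and hence $|g_0|\le M$.

Therefore $\dot v_l\le2M+f(v_l)$ on $[0,t_*]$. The right side is negative near $v_l=-s$, which contradicts the definition of $t_*$. So the velocities stay below $-s$, and no flock of velocity $0$ or $\sqrt3$ can be reached.
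\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:time}}\label{sec:strong}

Throughout this section $D\ge2$ and $\kappa\ge\kappa_0$, where $\kappa_0>0$ is fixed. Unless stated otherwise, positive constants depend only on $\kappa_0$. We want to decrease
\[
E=\tfrac12\|\dot x-\sqrt3\|_2^2+\tfrac12\ip{Lx}{x},
\]
which vanishes exactly at flat states of velocity $\sqrt3$.

For small $\delta$, a saturated damping decreases $E$ unless nearly all velocities are close to $\sqrt3$ or to $-1$. To handle that case, we build a small closed motion which can be performed near velocity $-1$ with some force to spare. It can also be performed near velocity $\sqrt3$. Since $\Box$ is linear, it can then be added to any solution with these two velocities, however they are arranged in space and time. The spare force is used for extra damping.

\subsection{A loop around the barrier}

\begin{lem}\label{lem:loop}
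There are constants $T\ge1$ and $\eta,a\in(0,\frac12)$, and a path $\phi\in C^2([0,T];\R^N)$ with $\phi(0)=0$, such that
\begin{equation}\label{eq:loop}
|\dot\phi_l|,\ |(\Box\phi)_l|\le\tfrac1{20},\qquad\tfrac12\le(\Box\phi)_l-f(\dot\phi_l-1)\le\tfrac23-\eta.
\end{equation}
At four times $0<t_1<t_2<T$, the state $(\phi,\dot\phi)$ is flat with velocities $0,-a,a,0$, respectively.
\end{lem}

\begin{proof}
\emph{Step 1: a free wave and its corrector.} The largest eigenvalue of $L$ is
\[
\omega^2=4n\kappa\sin^2(\pi\lfloor D/2\rfloor/D)\ge3\kappa_0.
\]
Put $\vartheta=\omega t+2\pi\lfloor D/2\rfloor(l_1+\dots+l_n)$. Then $L\sin\vartheta=\omega^2\sin\vartheta$, and $L\cos2\vartheta=\lambda\cos2\vartheta$ for some $\lambda\in[0,\omega^2]$. Set
\[
\psi=\frac{\sin\vartheta}{\omega},\qquad\chi=\frac{\cos2\vartheta}{2(\lambda-4\omega^2)},\qquad\mu=\frac12.
\]
These satisfy
\begin{equation}\label{eq:corrector}
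\Box\psi=0,\qquad\Box\chi=\dot\psi^2-\mu,\qquad|\dot\psi|\le1,\qquad|\psi|+|\chi|+|\dot\chi|\le C.
\end{equation}

\emph{Step 2: a planar loop.} We construct a closed curve $(m,A)$, parametrized by an interval $[0,s_0]$, on which
\begin{equation}\label{eq:planar}
m'+2|A'-mA|<m^2+\mu A^2.
\end{equation}
It consists of five arcs,
\[
(0,0)\to(-1,0)\to(-4,1)\to(4,1)\to(1,0)\to(0,0).
\]
On the first and last, take $(m',A')=(-1,0)$. On the second and fourth, take $(m',A')=(-27,9)$ and $(-27,-9)$. On these four arcs the left side of \eqref{eq:planar} is at most $-1$, because $|mA|\le4$. On the third, solve
\[
A'=mA,\qquad m'=m^2+\tfrac12\mu A^2.
\]
The ratio $r=m/A$ satisfies $r'=\mu A/2$, and $A=\exp((r^2-16)/\mu)$. So $r$ passes from $-4$ to $4$ in finite time, and the arc ends at $(4,1)$.

Inequality \eqref{eq:planar} holds with a uniform margin on each arc, and it is convex in $(m',A')$. Extend the first and last arcs linearly and mollify with a narrow even kernel. This gives a smooth curve satisfying \eqref{eq:planar}, whose first and last arcs are unchanged except near $(\mp1,0)$.

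\emph{Step 3: modulation.} For $0\le t\le T:=s_0/\ep$, define
\[
\phi=\int_0^{\ep t}m(s)\,ds+\ep A(\ep t)\psi+\ep^2A(\ep t)^2\chi.
\]
By \eqref{eq:corrector}, uniformly in $l$ and $t$,
\begin{align*}
\dot\phi&=\ep(m+A\dot\psi)+O(\ep^2),\\
\Box\phi&=\ep^2\big(m'+2A'\dot\psi+A^2(\dot\psi^2-\mu)\big)+O(\ep^3).
\end{align*}
Since $f(y-1)+\frac23=y^2-y^3/3$, we obtain
\[
\tfrac23+f(\dot\phi-1)-\Box\phi=\ep^2\big(m^2+\mu A^2-m'-2(A'-mA)\dot\psi\big)+O(\ep^3).
\]
By \eqref{eq:planar}, this lies between $c\ep^2$ and $C\ep^2$ for small $\ep$. Fixing such an $\ep$ gives \eqref{eq:loop}. The state is flat wherever $A=A'=0$. The midpoints of the first and last arcs give $t_1$ and $t_2$, with $a=\ep/2$.
\end{proof}

\subsection{Decay of the energy}
Let $K\ge1$ be a constant, depending on the lattice, such that
\begin{equation}\label{eq:K}
\|y\|_2\le\|y\|_4\le K\ip{Ly}{y}^{1/2}\qquad\text{whenever }\textstyle\sum_ly_l=0.
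\end{equation}

\begin{lem}\label{lem:decay}
There are constants $\delta_0,c>0$ with the following property. If $0<\delta\le\delta_0$, then for every initial state some admissible control gives
\[
E(T)\le E(0)-cK^{-2}\min\{E(0),E(0)^{2/3}\}.
\]
\end{lem}

\begin{proof}
We run two feedback laws from the same initial state and show that one of them works. Assume $\delta\le1/6$, so that $M\ge1/2$. Put
\[
b=1+\sqrt3,\qquad H(p)=p^2(p+b)^2,\qquad\rho(p)=\min\{|p|,|p+b|\}.
\]
Then $\rho$ is $1$-Lipschitz, and $\rho^2\le H$ because $b>2$.

\emph{Step 1: the first feedback.} Write $x=\sqrt3\,t+z$ and $p=\dot z$, and take $u=-\sat(p)$. Then
\[
\Box z=G(p),\qquad G(p)=f(\sqrt3+p)-\sat(p).
\]
Note that $G(0)=0$ and $G(-b)=-\delta$. We claim that, for all $p\in\R$,
\begin{equation}\label{eq:G}
pG(p)\le-\tfrac1{12}H(p)+2\delta p^2.
\end{equation}
Let $v=\sqrt3+p$, so that $H(p)=p^2(v+1)^2$. If $|p|\le M$, then $G=-p(v^2+\sqrt3v+3)/3$, and $v^2+\sqrt3v+3\ge(v+1)^2/4$. If $p<-M$, then $G=f(v)+\frac23-\delta$, and we use \eqref{eq:f} with $2-v\ge|p|$. If $p>M$, then $G=f(v)-\frac23+\delta$, and we use \eqref{eq:f} with $v-1\ge p$ and $(v-1)(v+2)\ge(v+1)^2/4$. In the last two cases $\delta|p|\le2\delta p^2$. This proves \eqref{eq:G}.

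Along this solution, define
\[
S=\int_0^T\|p\|_2^2\,dt,\qquad Q=\int_0^T\ip{H(p)}{1}\,dt.
\]
Since $\dot E=\ip{p}{G(p)}$, the increment $I_1=E(T)-E(0)$ satisfies
\begin{equation}\label{eq:I1}
I_1\le-\tfrac1{12}Q+2\delta S.
\end{equation}

\emph{Step 2: the second feedback.} Let $0<\sigma\le\eta/6$ and $\delta\le\sigma/4$. The constants in this step do not depend on $\sigma$ or $\delta$. Write $x=\sqrt3\,t+\phi+\tilde z$ and $q=\dot{\tilde z}$. Suppressing the dependence on $(l,t)$, take $u=\sat(Y(q))$, where
\[
Y(q)=\Box\phi-f(\sqrt3+\dot\phi+q)+G(q)-\sigma q.
\]
Then
\[
\Box\tilde z=\tilde G(q):=G(q)-\sigma q+R(q),\qquad R=\sat(Y)-Y.
\]

By \eqref{eq:loop} and $b<3$,
\[
|Y(0)|\le\tfrac14,\qquad Y(-b)=\Box\phi-f(\dot\phi-1)-\delta+\sigma b\in[0,M-\eta/2].
\]
As $Y$ is uniformly Lipschitz on bounded sets, $R(q)=0$ whenever $\rho(q)\le c$. The cubic terms in $Y$ cancel, so $|R(q)|\le C(1+q^2)$ everywhere. On the set $\rho>c$, we have $H(q)\ge c'(1+q^2)^2$, and $qR-H/12$ is bounded above. Hence, for all $q\in\R$,
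\begin{equation}\label{eq:R}
R(q)^2\le CH(q),\qquad qR(q)\le\tfrac1{12}H(q)+C\rho(q)^2.
\end{equation}
Together with \eqref{eq:G}, this gives
\begin{equation}\label{eq:Gtilde}
q\tilde G(q)\le-\tfrac12\sigma q^2+C\rho(q)^2.
\end{equation}

Next we compare the two solutions. The function $\tilde G$ is the median of the three functions $G(q)-\sigma q$ and $f(\sqrt3+\dot\phi+q)-\Box\phi\pm M$. Each has derivative at most $1$, so
\[
(\tilde G(q)-\tilde G(p))(q-p)\le(q-p)^2.
\]
The quantity $\mathcal D=\|q-p\|_2^2+\ip{L(\tilde z-z)}{\tilde z-z}$ vanishes at $t=0$ and therefore satisfies
\[
\dot{\mathcal D}=2\ip{q-p}{\tilde G(q)-G(p)}\le3\mathcal D+\|R(p)-\sigma p\|_2^2.
\]
By Gronwall's inequality and \eqref{eq:R},
\begin{equation}\label{eq:compare}
\int_0^T\|q-p\|_2^2\,dt\le C(\sigma^2S+Q).
\end{equation}

At times $0$ and $T$, the state $(\phi,\dot\phi)$ is flat with zero velocity. So the increment of $E$ under the second feedback is $I_2=\int_0^T\ip{q}{\tilde G(q)}\,dt$. Insert
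\[
q^2\ge\tfrac12p^2-(q-p)^2,\qquad\rho(q)^2\le2H(p)+2(q-p)^2
\]
into \eqref{eq:Gtilde} and use \eqref{eq:compare}. For a constant $C_1\ge1$, we find
\begin{equation}\label{eq:I2}
I_2\le-\tfrac14\sigma S+C_1(\sigma^2S+Q).
\end{equation}

\emph{Step 3: choosing between them.} Fix $\sigma=\min\{\eta/6,1/(8C_1)\}$ and $\delta_0=\sigma/(768C_1)$. For $\delta\le\delta_0$, inequalities \eqref{eq:I1} and \eqref{eq:I2} give
\[
I_2+24C_1I_1\le-\tfrac1{16}\sigma S-C_1Q.
\]
With $W=S+Q$, it follows that
\begin{equation}\label{eq:min}
\min\{I_1,I_2\}\le-cW.
\end{equation}

\emph{Step 4: a lower bound for $W$.} We work with the first solution. From $p^4\le2H(p)+2b^2p^2$ we get $\int_0^T\|p\|_4^4\,dt\le CW$. Since $|G(p)|\le C(|p|+|p|^3)$, we also have $|E(t)-E(0)|\le CW$ on $[0,T]$. Let $y$ be $z$ minus its spatial mean, and let $\zeta=6t(1-t)$. Testing $\Box z=G(p)$ against $\zeta y$ gives
\[
\int_0^1\zeta\ip{Ly}{y}\,dt=\int_0^1\big(\zeta\ip{G(p)}{y}+\dot\zeta\ip{p}{y}+\zeta\ip{p}{\dot y}\big)\,dt.
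\]
Now $\int_0^1\zeta\,dt=1$ and $\ip{p}{\dot y}\le\|p\|_2^2$. H\"older's inequality and \eqref{eq:K} yield
\[
E(0)\le CW+CK(E(0)+W)^{1/2}(W^{1/2}+W^{3/4}).
\]
Hence $E(0)\le CK^2(W+W^{3/2})$, and the lemma follows from \eqref{eq:min}.
\end{proof}

\subsection{Exact arrival}

\begin{lem}\label{lem:strong}
Let $\delta=\delta_1:=\min\{\delta_0,\eta,a^2/2\}$. Then \textup{(P1)} and \textup{(P2)} hold. Moreover, every state can be steered to a flat state of velocity $\sqrt3$ in time at most $C_K(E(0)^{1/3}+\log N)$, where $C_K$ depends only on $\kappa_0$ and $K$.
\end{lem}

\begin{proof}
First let $E=E(0)$ be small. After a translation, assume that $x(0)$ has mean zero. Let $z$ solve $\Box z=0$ with data $(x(0),\dot x(0)-\sqrt3)$. Conservation of energy and \eqref{eq:K} give $\|z\|_\infty+\|\dot z\|_\infty\le CK\sqrt{NE}$ on $[0,1]$. Let $\zeta$ be a fixed smooth function equal to $1$ near $0$ and to $0$ near $1$. The path $x=\sqrt3\,t+\zeta z$ ends at a flat state of velocity $\sqrt3$, and it requires the control
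\[
u=2\dot\zeta\dot z+\ddot\zeta z-f(\sqrt3+\dot\zeta z+\zeta\dot z).
\]
This is admissible if $E\le c/(K^2N)$.

For general data, iterate Lemma \ref{lem:decay}. While $E\ge1$, each step lowers $E^{1/3}$ by at least $cK^{-2}/3$. Once $E\le1$, each step multiplies $E$ by at most $1-cK^{-2}$. This proves (P1) and the time bound.

For (P2), identity \eqref{eq:f} gives $f+M\ge\frac23a^2-\delta>0$ on $[-\sqrt3,-1-a]$ and on $[-1+a,0]$. These intervals are crossed by Lemma \ref{lem:reduce}(b). Between them, follow a translate of $x=-t+\phi$ for $t_1\le t\le t_2$. This path is admissible by \eqref{eq:loop}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\theta=(2n+2)/(2n+3)$. By Theorem \ref{thm:weak}(i), there is $\kappa_0=\kappa_0(n)\le1$ such that every $M\ge\theta F_*$ is sufficient when $\kappa\le\kappa_0$. When $\kappa\ge\kappa_0$, every $M\ge\frac23-\delta_1$ is sufficient by Lemmas \ref{lem:strong} and \ref{lem:reduce}(c). Take $\theta_n=\max\{\theta,1-\frac32\delta_1\}$.
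\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Since $D\ge\alpha$, we have $\kappa\ge1\ge\kappa_0$. For $n\le4$, mean-zero lattice functions satisfy $\|y\|_4^2\le C\ip{-\Delta y}{y}$ with an absolute constant. To see this, apply the Sobolev--Poincar\'e inequality on $\R^n/\Z^n$ to the piecewise multilinear interpolant of $y$. It has mean zero, its $L^4$ norm is comparable to $\|y\|_4$, and its Dirichlet integral is at most $\ip{-\Delta y}{y}$.

As $L=-\alpha^{-2}\Delta$, we may take $K=C(1+\alpha)$. Also $E(0)\le C(\alpha,\beta)(1+\mathcal E_0)$. Apply Lemma \ref{lem:strong}, set $u=0$ after arrival, and undo the scaling.
\end{proof}

\begin{rem}
In Lemmas \ref{lem:loop}--\ref{lem:strong}, periodicity is used only to obtain \eqref{eq:corrector}. Let $L$ be the Laplacian of any finite connected graph with at least two vertices. Let $e$ be an eigenvector for its largest eigenvalue $\omega^2$, with $\|e\|_\infty=1$. Then \eqref{eq:corrector} holds with $\mu=\frac12\|e\|_2^2$ and
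\[
\psi=\omega^{-1}e\sin\omega t,\qquad\chi=L^{-1}(\tfrac12e^2-\mu)+\tfrac12\cos(2\omega t)(L-4\omega^2)^{-1}e^2.
\]
So some $M<F_*$ is sufficient on every such graph, including nonperiodic lattices with free boundary. The margin then depends on $L$.
\end{rem}

\section{Connection to optimal control: proof of Theorem \ref{thm:U}}\label{sec:U}

The discontinuity occurs at a flock whose stress saturates the control bound. The remaining force then has only one sign at each site, so a small excess of stress cannot be removed quickly.

\begin{proof}[Proof of Theorem \ref{thm:U}]
Let $\mathcal R$ be the reflection $l_1\mapsto h-l_1$ of the lattice, and let $\psi_l=\sin(2\pi l_1-\pi h)$. Then $\psi\ne0$, $\psi$ is odd under $\mathcal R$, and $L\psi=\lambda\psi$ with $\lambda>0$. The zeros of $\psi$ are the fixed points of $\mathcal R$. Let $x^*$ be the odd solution of $Lx^*=M\sgn\psi$. Then $(x^*,\sqrt3)\in\Gamma$. We show that $U(x^*+\ep\psi,\sqrt3)$ is bounded below by a positive constant for $0<\ep\le1$.

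Suppose an admissible solution from this state reaches $\Gamma$ at a time $\tau\le1$. Its velocities are bounded independently of $\ep$ and of the control. Hence $y_l=\frac12(x_l-x_{\mathcal Rl})-x_l^*$ satisfies
\[
\ddot y_l+(Ly)_l=c_l(t)\dot y_l+k_l(t),\qquad k_l=\tfrac12(u_l-u_{\mathcal Rl})-M\sgn\psi_l,
\]
where the difference quotients $c_l$ of $f$ are uniformly bounded. No $k_l$ changes sign in time. Moreover $y(0)=\ep\psi$ and $\dot y(0)=\dot y(\tau)=0$.

Let $Z=\max_{[0,\tau]}(\|y\|_\infty+\|\dot y\|_\infty)$. With constants independent of $\ep$, $\tau$ and $u$, integrating the equation gives
\[
\int_0^\tau|k_l|\,dt=\Big|\int_0^\tau k_l\,dt\Big|\le C\tau Z.
\]
Therefore $\|\dot y\|_\infty\le C\tau Z$ and $\|y-\ep\psi\|_\infty\le C\tau^2Z$ on $[0,\tau]$. If $\tau$ is below a suitable constant $\tau_0>0$, we deduce that $Z\le2\ep$, and then that $\ip{y(\tau)}{\psi}>0$. But $\|Lx(\tau)\|_\infty\le M$, so
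\[
\lambda\ip{y(\tau)}{\psi}=\ip{Lx(\tau)}{\psi}-M\|\psi\|_1\le0.
\]
Thus $U(x^*+\ep\psi,\sqrt3)\ge\min\{1,\tau_0\}$, while $U(x^*,\sqrt3)=0$.
\end{proof}

In particular, $U$ does not attain continuously the zero boundary value in the Hamilton--Jacobi problem of \cite[Section 4]{STT}.

\section{Conclusion}
On every fully actuated periodic lattice with more than one site, the steering theorems of \cite{STT} remain true below $F_*$, by a relative margin that depends only on the dimension. In the weak-coupling limit, $1/2$ is the best fraction valid for all rings. Our only lower bound comes from the two-site ring, and we do not claim that $(2n+1)/(2n+2)$ is optimal. The exact threshold of a given lattice and the best value of $\theta_n$ remain undetermined. We also do not know whether the term $\log D$ in Theorem \ref{thm:time} is needed.

\begin{thebibliography}{9}

\bibitem{BBM}
R. Bellman, J. Bentsman, S. M. Meerkov,
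\emph{On vibrational stabilizability of nonlinear systems},
J. Optim. Theory Appl. 46 (1985), no. 4.

\bibitem{BK}
R. Burridge, L. Knopoff,
\emph{Model and theoretical seismicity},
Bull. Seismol. Soc. Amer. 57 (1967), 341--371.

\bibitem{CKRT}
J. A. Carrillo, D. Kalise, F. Rossi, E. Tr\'elat,
\emph{Controlling swarms toward flocks and mills},
SIAM J. Control Optim. 60 (2022); arXiv:2103.07304.

\bibitem{CCS}
K. N. Chueh, C. C. Conley, J. A. Smoller,
\emph{Positively invariant regions for systems of nonlinear diffusion equations},
Indiana Univ. Math. J. 26 (1977), 373--392.

\bibitem{Coron}
J.-M. Coron,
\emph{Control and Nonlinearity},
Math. Surveys Monogr. 136, Amer. Math. Soc., 2007.

\bibitem{STT}
S. Strikwerda, H. V. Tran, M.-B. Tran,
\emph{Controlling discrete semilinear wave equations toward flocks},
arXiv:2502.08852.

\bibitem{ZS}
G. Zames, N. A. Shneydor,
\emph{Dither in nonlinear systems},
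IEEE Trans. Automat. Control 21 (1976), 660--667.

\end{thebibliography}

\end{document}
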